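\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\calX}{\mathcal X}
\newcommand{\calF}{\mathcal F}
\newcommand{\calP}{\mathcal P}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\proofinappendix}[1]{\par\noindent\emph{Proof.} Given in Appendix~\ref{#1}.\par}

\title{An Elementary Proof of the Fixed-kernel GP--UCB Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of \citet{xu2026bellman}. For each
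$0<\alpha<1/4$ there is a bounded continuous kernel on which, along a sequence
of horizons, the minimax regret is $\Theta(T^{1-\alpha})$, one epochwise AIR
Bellman policy attains this order, and two standard GP--UCB rules have linear
regret.

The main simplification is to bound the Bellman program with a closed-form
control, so that no saddle problem over beliefs has to be analyzed. The control
is suboptimal on a fixed finite set, but accurate enough for the separation.
A single comparison of two scores then treats both GP--UCB rules, using only a
lower bound on their multipliers. It also sharpens their regret from
$\Omega(T)$ to $T-O(T^{4\alpha}\log T)$ under one truth with unit gap.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In a kernel bandit, the learner maximizes an unknown function in a reproducing
kernel Hilbert space (RKHS) from noisy evaluations. GP--UCB ranks actions by
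the posterior mean plus a multiple of the posterior standard deviation, and its
standard multipliers grow with the maximal information gain
\citep{srinivas2010,chowdhury2017}. The resulting guarantees can exceed the
minimax rate by a polynomial factor, which raised the question of whether the
rule itself is suboptimal \citep{vakili2021,whitehouse2023}.

\citet[Theorem~6.3]{xu2026bellman} showed that it can be. The example adapts
the hub--cloud geometry of \citet{xu2026pointwise}. A diagonal kernel has one
large coordinate, the hub, and increasingly long blocks of small coordinates,
the clouds. GP--UCB spends a constant fraction of its rounds in the clouds,
while a Bellman policy based on the algorithmic information ratio (AIR) of
\citet{xuzeevi} discards the late blocks and is minimax optimal in order.

Most of the machinery in that proof serves the Bellman policy. Its analysis
uses Sion's theorem on a space of measures, an information-ratio inequality, a
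boundary argument for the maximizing belief, a G\^ateaux derivative formula, and
measurable selection. The GP--UCB half uses two-sided estimates for two notions
of information gain and a uniform Gaussian tail event. We keep the hub--cloud
idea and prove the whole theorem without these steps.

\subsection{Main contributions}
\begin{enumerate}[leftmargin=2em]
\item One explicit AIR control bounds the Bellman value. It is a coordinate
version of the closed-form beliefs of \citet{xuzeevi}, analyzed like EXP3
\citep{auer2002}. Our observation is that the cloud amplitude can also serve as
the exploration rate and as the bound on the belief's reward vectors. The belief
then lies in the RKHS ball, and every error is of the minimax order. The same
policy supplies the minimax upper bound.

\item The multiplier appears on both sides of the comparison between the hub
and an unplayed action. Keeping it there removes the need for any upper bound on
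information gain. One application of Markov's inequality covers both schedules.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:model} defines the algorithms. Section~\ref{sec:upper} gives
the control and its Bellman bound, and Section~\ref{sec:separation} gives the
kernel and the theorem. The complete proof is in
Appendices~\ref{app:upper} and~\ref{app:main}. Appendix~\ref{app:ams} proves a
supplement on which the theorem does not depend.

\section{Kernel bandits and the AIR Bellman program}
\label{sec:model}

\paragraph{Problem.}
Let $k$ be a continuous kernel on a compact space $\calX$, and let $\calF$ be its
unit RKHS ball. Under a truth $f\in\calF$, playing $X_t$ reveals $f(X_t)$ plus
independent $N(0,1)$ noise. The regret of a nonanticipating, possibly randomized
algorithm is $\Reg_T=\sum_{t\le T}\{\max_\calX f-f(X_t)\}$.

\paragraph{Algorithm 1: GP--UCB.}
Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation before
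round $t$, for the centered Gaussian process with covariance $k$ and unit noise.
Let $\overline\Gamma_s$ be the supremum of $\frac12\log\det(I+G)$ over Gram
matrices $G$ of $s$ points, with $\overline\Gamma_0=0$. Let $\Gamma_s^{\rm SKKS}$
be the same supremum over $s$ distinct points. GP--UCB plays a maximizer of the
score $\mu_t+\beta_t\sigma_t$. The \emph{anytime} and \emph{original} schedules
are, respectively,
\begin{equation}
\label{eq:schedules}
 \beta_t=1+\sqrt{2\{\overline\Gamma_{t-1}+2\log(t\vee2)\}},
 \qquad
 \beta_t=\sqrt{2+300\,\Gamma_t^{\rm SKKS}\log^3(t/\delta)},
\end{equation}
where $\delta\in(0,1)$.

\paragraph{Algorithm 2: finite-marginal action-index AIR.}
Retain $K$ actions, and let $\Theta\subset[-1,1]^K$ be the compact set of their
possible reward vectors. The index $y(\theta)$ is the first coordinate at which
$\theta$ is maximal. A \emph{pair belief} is a probability law $\nu$ on
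\[
 \calP=\{(\theta,y)\in\Theta\times[K]:\theta_y=\textstyle\max_i\theta_i\}.
\]
The state is a strictly positive probability vector $q$ on $[K]$. A
\emph{control} $u=(p,\nu)$ consists of an action law $p$ and a pair belief $\nu$
that gives every index positive mass. The learner plays $A\sim p$ and observes
$Z\sim N(\theta_A,1)$, where $\theta$ is the truth. The next state $q^+$ is the
posterior law of the index given $(A,Z)$, computed from the prior $\nu$ by Bayes'
formula.

For $\gamma>0$, the \emph{AIR bracket} is
\begin{equation}
\label{eq:bracket}
 B_q(u;\theta,y)=\theta_y-\langle p,\theta\rangle
   -\gamma\,\E_{\theta,u}\log\frac{q^+_y}{q_y}.
\end{equation}
With $n$ rounds remaining, the Bellman value is defined by $W_0=0$ and
\begin{equation}
\label{eq:bellman}
 W_n(q)=\inf_u J_n(q,u),
 \qquad
 J_n(q,u)=\sup_{\theta\in\Theta}
 \bigl\{B_q(u;\theta,y(\theta))+\E_{\theta,u}W_{n-1}(q^+)\bigr\}.
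\end{equation}

\begin{definition}[AIR Bellman policy]
An $n$-round AIR Bellman policy with tolerance $\varepsilon$ starts from the
uniform state. At state $q$ with $r$ rounds remaining, it uses a measurably
chosen control $u$ with $J_r(q,u)\le W_r(q)+\varepsilon$.
\end{definition}

This is the program of \citet[Section~4.1 and Appendix~E.1]{xu2026bellman}, with
the comparison set, controls, and approximate selectors used there to prove the
separation. That paper also lists the GP mean and covariance in the state. They
do not enter \eqref{eq:bellman}, so we omit them.

\section{Upper bounds from an explicit AIR control}
\label{sec:upper}

Fix $a\in(0,1]$ and let $e_1,\dots,e_K$ be the coordinate vectors. Throughout
this section,
\begin{equation}
\label{eq:spikes}
 \gamma=K/a^2,
 \qquad
 he_i\in\Theta\quad\text{for all }0<h\le a\text{ and }i\in[K].
\end{equation}
At state $q$, define $u_q=(p,\nu)$ by
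\begin{equation}
\label{eq:control}
 p_i=(1-a)q_i+\frac aK,
 \qquad
 h_i=\frac1{\gamma p_i},
 \qquad
 \nu=\sum_{i=1}^K q_i\,\delta_{(h_ie_i,\,i)}.
\end{equation}
Since $p_i\ge a/K$, we have $0<h_i\le a$, so $u_q$ is a control. The belief says
that exactly one action has a small positive reward. Making that reward inversely
proportional to $p_i$ causes Bayes' formula to perform importance weighting.

\begin{lemma}[Explicit bracket bound]
\label{lem:bracket}
For every state $q$ and every $(\theta,y)\in\calP$, we have
$B_q(u_q;\theta,y)\le4a$.
\end{lemma}
\proofinappendix{app:bracket}

\begin{lemma}[Regret of the Bellman policy]
\label{lem:bellman}
For every $n\ge1$ and $0<\varepsilon\le a$, an $n$-round AIR Bellman policy with
tolerance $\varepsilon$ exists. Under every $\theta\in\Theta$, any such policy has
expected regret at most $5an+\gamma\log K$ against the best retained action.
\end{lemma}
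\proofinappendix{app:bellman}

\medskip
For fixed $K$, optimizing over $a$ gives only the rate $n^{2/3}$. This suffices
because the target exponent $1-\alpha$ exceeds $3/4$.

\section{Application: the fixed-kernel separation}
\label{sec:separation}

\subsection{The kernel, the policy, and the theorem}

\paragraph{Kernel.}
Fix $0<\alpha<1/4$. Partition the positive integers into blocks
$\{K_m,\dots,T_m\}$ by
\[
 K_1=1,\qquad T_m=K_m^8,\qquad K_{m+1}=T_m+1,
\]
and put $a_j=T_m^{-\alpha}$ for $j$ in block $m$. Thus $1=a_1\ge a_2\ge\cdots\to0$.
With $x_j=1/j$, set
\begin{equation}
\label{eq:kernel}
 \calX=\{0,x_1,x_2,\dots\}\subset\mathbb R,
 \qquad
 k(x,x')=\sum_{j\ge1}a_j^2\,\1\{x=x'=x_j\}.
\end{equation}
The hub is $x_1$, and $\1_{x}$ denotes the indicator of the point $x$.

\paragraph{Epochwise policy.}
The same blocks serve as epochs. The policy $\pi$ plays $x_1$ in round one. For
$m\ge2$, during rounds $K_m,\dots,T_m$ it runs a fresh AIR Bellman policy on
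$x_1,\dots,x_{K_m}$. Here $\Theta$ is the restriction of $\calF$ to these actions,
$\gamma=K_mT_m^{2\alpha}$, and the tolerance is any preassigned number in
$(0,T_m^{-\alpha}]$. No evaluation horizon enters this definition.

\begin{theorem}[Fixed-kernel separation]
\label{thm:main}
For every $0<\alpha<1/4$, the space $\calX$ is compact and countable, the kernel
$k$ is bounded and continuous, and the policy $\pi$ exists. For every $m\ge2$,
\begin{equation}
\label{eq:minimax}
 \tfrac15T_m^{1-\alpha}
 \le\inf_{\Alg}\sup_{f\in\calF}\E_f\Reg_{T_m}(\Alg)
 \le\sup_{f\in\calF}\E_f\Reg_{T_m}(\pi)
 \le9T_m^{1-\alpha}.
\end{equation}
Under the fixed truth $f^\dagger=\1_{x_1}\in\calF$, GP--UCB with either schedule
in \eqref{eq:schedules}, any $\delta\in(0,1)$, and any tie-breaking rule satisfies
\begin{equation}
\label{eq:linear}
 \E_{f^\dagger}\Reg_{T_m}\ge T_m-10\,T_m^{4\alpha}\log T_m=(1-o(1))\,T_m.
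\end{equation}
Its worst-case regret therefore exceeds both the minimax regret and the
worst-case regret of $\pi$ by a factor $\Omega(T_m^\alpha)$.
\end{theorem}
\proofinappendix{app:main}

\subsection{AMS on the same marginals}

\citet{xu2026bellman} also shows that the epochs can be run with Adaptive
Minimax Sampling (AMS), the saddle rule of \citet{xuzeevi}. This too follows from
Lemma~\ref{lem:bracket}. Extend \eqref{eq:bracket} to all pair beliefs, allowing
the value $+\infty$, and write
\[
 \mathfrak A_q(p,\nu)=\int_\calP B_q((p,\nu);w)\,\nu(dw).
\]
AMS uses $(\bar p,\bar\nu)$, where $\bar p$ minimizes
$\sup_\nu\mathfrak A_q(\cdot,\nu)$ and $\bar\nu$ maximizes
$\mathfrak A_q(\bar p,\cdot)$.

\begin{proposition}[Other controls with the same rate]
\label{prop:ams}
The bounds \eqref{eq:minimax} remain true if $\pi$ uses, in place of the Bellman
selector, either the control \eqref{eq:control} with $a=T_m^{-\alpha}$ or the AMS
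control.
\end{proposition}
\proofinappendix{app:ams}

\subsection{Resolved and open questions}

Theorem~\ref{thm:main} contains every assertion of
\citet[Theorem~6.3]{xu2026bellman}. We bypass, and do not reprove, the auxiliary
$O(\sqrt{KT\log K})$ bound for arbitrary compact classes in Theorem~6.1 of that
paper.

Two later works treat neighboring questions. \citet{ma2026} prove a minimax
lower bound of order $(T\overline\Gamma_T/\log T)^{1/2}$ for nonconstant
continuous kernels on compact Euclidean domains. \citet{hu2026} construct a kernel
for which confidence widths valid under all adaptive designs must grow like the
square root of the maximal information gain. Neither result concerns the actions
that GP--UCB selects. Our argument relies on a diagonal kernel and does not
address the Mat\'ern questions in \citet[Section~6.5]{xu2026bellman}.

\section{Conclusion}

At horizon $T$, the separation rests on two counts at the amplitude
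$a=T^{-\alpha}$. Fewer than $T^{1/8}$ actions have amplitude above $a$, so even a
crude AIR control learns them at cost $O(aT)$. At least $T$ actions have
amplitude $a$ or more, which makes that cost unavoidable and always leaves
GP--UCB an unplayed action to prefer to a well-sampled hub.

\appendix
\section{Proofs}

\subsection{Finite-marginal upper bounds}
\label{app:upper}

\subsubsection{Proof of Lemma~\ref{lem:bracket}}
\label{app:bracket}
\begin{proof}
Condition on $A=i$. Relative to $N(0,1)$, the $i$th atom of $\nu$ has likelihood
$L=\exp(h_iZ-h_i^2/2)$, and every other atom has likelihood one. By Bayes' formula
and $\log(1+x)\le x$,
\[
 \log\frac{q_y^+}{q_y}
 =\1\{i=y\}\log L-\log\{1+q_i(L-1)\}
 \ge\1\{i=y\}\log L-q_i(L-1).
\]
Since $Z\sim N(\theta_i,1)$, $h_i\le a$, and $e^x\le1+x+x^2$ on $[-1,1]$,
\[
 \E\log L=h_i\theta_i-h_i^2/2\ge h_i(\theta_i-a),
 \qquad
 \E(L-1)=e^{h_i\theta_i}-1\le h_i(\theta_i+a).
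\]
Summing over $i$ with weights $\gamma p_i=1/h_i$ gives
\[
 \gamma\,\E\log\frac{q_y^+}{q_y}\ge\theta_y-\langle q,\theta\rangle-2a.
\]
Hence $B_q(u_q;\theta,y)\le\langle q-p,\theta\rangle+2a\le4a$, because
$\|q-p\|_1\le2a$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:bellman}}
\label{app:bellman}
\begin{proof}
Put $\Phi_n(q,y)=W_n(q)-\gamma\log q_y$. With $y=y(\theta)$, the expression in
braces in \eqref{eq:bellman} equals
\begin{equation}
\label{eq:rewrite}
 \bigl(\theta_y-\langle p,\theta\rangle\bigr)
 +\E_{\theta,u}\Phi_{n-1}(q^+,y)+\gamma\log q_y .
\end{equation}
We show by induction that $W_n\le4an$, that $\Phi_n\ge0$, and that $W_n$ is
continuous. All three hold for $n=0$. The first passes from $n-1$ to $n$ by taking
$u=u_q$ and applying Lemma~\ref{lem:bracket}. The second does so because
\eqref{eq:rewrite} is at least $\gamma\log q_y$ and every $y$ equals $y(ae_y)$.
For the third, fix $u$. The state $q$ appears only in the last term of
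\eqref{eq:rewrite}, so
\[
 J_n(q,u)\le J_n(q',u)+d(q,q'),
 \qquad d(q,q'):=\gamma\max_y|\log q_y-\log q'_y|.
\]
Thus $W_n$ is $1$-Lipschitz for $d$.

This also gives a Borel selector. Choose an $\varepsilon/3$-optimal control at each
point of a dense sequence of states. At $q$, use the control of the first point
within distance $\varepsilon/3$; it is $\varepsilon$-optimal at $q$.

Finally, fix $\theta$ and $y=y(\theta)$. By \eqref{eq:rewrite}, with $r$ rounds
remaining any Bellman policy satisfies
\begin{equation}
\label{eq:step}
 \theta_y-\langle p,\theta\rangle+\E_{\theta,u}\Phi_{r-1}(q^+,y)
 \le\Phi_r(q,y)+\varepsilon .
\end{equation}
Iterate from $r=n$ to $r=1$ and drop $\Phi_0\ge0$. The expected regret is at most
$\Phi_n(\mathrm{uniform},y)+\varepsilon n\le5an+\gamma\log K$.
\end{proof}

\subsection{Fixed-kernel separation: proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
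The set $\calX$ is a convergent sequence together with its limit. Each $x_j$ is
isolated, so each summand in \eqref{eq:kernel} is a continuous kernel. The summands
have disjoint supports and $a_j\to0$, so the series converges uniformly to a
continuous kernel bounded by one. The functions $a_j\1_{x_j}$ form an orthonormal
basis of the RKHS, and hence
\[
 \calF=\Bigl\{f:\ f(0)=0,\ \sum_j f(x_j)^2/a_j^2\le1\Bigr\}.
\]
Fix $m\ge2$ and write $K=K_m$, $T=T_m\ge256$, and $a=T^{-\alpha}$. Then
\begin{equation}
\label{eq:facts}
 a_j\ge a\quad(j\le T),
 \qquad
 a_j\le a\quad(j\ge K),
 \qquad
 K^2=T^{1/4}\le a^3T .
\end{equation}

\emph{AIR Bellman and minimax upper bounds.}
The restriction of $\calF$ to $x_1,\dots,x_K$ is a compact ellipsoid in $[-1,1]^K$
with all semiaxes at least $a$. So \eqref{eq:spikes} holds, and
Lemma~\ref{lem:bellman} applies to epoch $m$. For $f\in\calF$, every discarded
action has reward at most $a$, while $f(x_K)\ge-a$. Discarding therefore costs at
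most $2a$ per round. The $K-1$ rounds before the epoch cost at most $2$ each.
Thus
\[
 \E_f\Reg_T(\pi)\le2(K-1)+2aT+5aT+\frac{K\log K}{a^2}\le9aT,
\]
since the first and last terms are each at most $K^2/a^2\le aT$.

\emph{Minimax lower bound.}
Run any algorithm for $n=\lfloor T/2\rfloor$ rounds under $f=0$. It plays at most
$n$ of the actions $x_1,\dots,x_T$, so one of them, $x_j$, remains unplayed with
probability at least $1/2$. This probability is the same under the truth
$a\1_{x_j}\in\calF$, because the two observation laws differ only at $x_j$. Under
that truth, the expected regret is at least $an/2\ge aT/5$.

\emph{GP--UCB lower bound.}
For $s\le T$, the design $x_1,\dots,x_s$ gives
\[
 2\overline\Gamma_s\ge2\Gamma_s^{\rm SKKS}\ge s\log(1+a^2)\ge a^2s/2.
\]
Since $300\log^32>2$, both schedules satisfy
\begin{equation}
\label{eq:beta}
 \beta_t^2\ge a^2(t-1)/2\qquad(t\le T).
\end{equation}
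Take the truth $f^\dagger$. Draw the successive hub observations
$Z_1,Z_2,\dots$ in advance as independent $N(1,1)$ variables, and let $N$ count
hub plays up to time $T$. Then $\Reg_T=T-N$. Because $k$ is diagonal, after $n$ hub
plays the hub's score is
\[
 M_n+\frac{\beta_t}{\sqrt{n+1}},
 \qquad\text{where}\quad
 M_n=\frac{Z_1+\dots+Z_n}{n+1},
 \quad \E M_n^2=\frac n{n+1}\le1 .
\]
An unplayed $x_j$ has score $\beta_ta_j$, and the action $0$ has score zero. In
particular, the maximal score is attained.

Let $n\ge4/a^2$ and suppose that $N>n$. The $(n+1)$st hub play occurs in some round
$t$ with $n+1\le t\le T$. One of $x_1,\dots,x_T$ is still unplayed at that time, so
\[
 M_n\ge\beta_t\Bigl(a-\frac1{\sqrt{n+1}}\Bigr)\ge\frac{a\beta_t}2 .
\]
By \eqref{eq:beta}, this forces $M_n^2\ge a^4n/8$. Markov's inequality gives
\[
 \Pp(N>n)\le\frac8{a^4n}.
\]
The same bound holds for $1\le n<4/a^2$, where its right side exceeds one. Therefore
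\[
 \E N=\sum_{n=0}^{T-1}\Pp(N>n)
 \le1+8T^{4\alpha}(1+\log T)\le10\,T^{4\alpha}\log T .
\]
This is \eqref{eq:linear}. Dividing by the upper bound in \eqref{eq:minimax} gives
both ratios.
\end{proof}

\subsection{Supplement: proof of Proposition~\ref{prop:ams}}
\label{app:ams}
\begin{proof}
Any measurable control with bracket at most $4a$ on $\calP$ satisfies
\eqref{eq:step} with $\varepsilon=0$ and the potential $4ar-\gamma\log q_y$ in place
of $\Phi_r$. It therefore obeys the regret bound of Lemma~\ref{lem:bellman}, which
is all that \eqref{eq:minimax} requires. This covers $u_q$, and it remains to treat
AMS.

Writing $Y$ for the index and $H$ for entropy,
\[
 \mathfrak A_q(p,\nu)
 =\E_\nu\bigl[\theta_Y-\langle p,\theta\rangle+\gamma\log q_Y\bigr]
  +\gamma H_\nu(Y\mid A,Z).
\]
The Gaussian means are bounded, so dominated convergence shows that this is finite
and continuous in $(q,p,\nu)$, with the weak topology on $\nu$. A continuous
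function on the product of a metric space and a compact metric space has a Borel
maximizer in the second variable \citep[Theorem~18.19]{aliprantis2006}. Hence
$\bar p$ and $\bar\nu$ exist and can be chosen measurably in $q$.

The true posterior minimizes expected logarithmic loss, so for all $p,\nu,\nu'$,
\begin{equation}
\label{eq:gibbs}
 \mathfrak A_q(p,\nu)\le\int B_q((p,\nu');w)\,\nu(dw).
\end{equation}
Taking $(p,\nu')=u_q$ and using Lemma~\ref{lem:bracket} shows that
$v:=\mathfrak A_q(\bar p,\bar\nu)\le4a$. Fix $w\in\calP$ and put
$\nu_s=(1-s)\bar\nu+s\delta_w$ for $0<s<1$. Maximality and \eqref{eq:gibbs} give
\[
 v\ge\mathfrak A_q(\bar p,\nu_s)\ge(1-s)v+sB_q((\bar p,\nu_s);w),
\]
so $B_q((\bar p,\nu_s);w)\le4a$. As $s\downarrow0$, the posteriors converge pointwise
to that of $\bar\nu$. Fatou's lemma, applied to $-\log q_y^+\ge0$, yields
$B_q((\bar p,\bar\nu);w)\le4a$. Finiteness for every $w$ also shows that $\bar\nu$
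gives each index positive mass, so $(\bar p,\bar\nu)$ is a control.
\end{proof}

\section*{Statement on the use of generative AI and mathematical provenance}

An AI system produced this text and its proofs.

\paragraph{AIR control.}
The Bellman program and its logarithmic potential are from
\citet{xu2026bellman}, and AIR and AMS are from \citet{xuzeevi}. The latter paper
already obtains importance-weighted exponential updates from explicit beliefs in
linear bandits, and \eqref{eq:control} borrows that idea. Uniform mixing and the
two scalar inequalities in the proof of Lemma~\ref{lem:bracket} follow the EXP3
analysis of \citet{auer2002}. The mixture argument in Appendix~\ref{app:ams} is
familiar from maximum-entropy games \citep{grunwald2004}.

\paragraph{GP--UCB separation.}
The theorem, the diagonal block kernel, the epochwise truncation, the hidden-spike
lower bound, and the idea of comparing the hub with an unplayed action are due to
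\citet{xu2026bellman}. The contributions here are the use of \eqref{eq:control} at
the cloud amplitude, the direct construction of the Bellman selector, and the
one-sided argument leading to \eqref{eq:linear}. The proof of
Theorem~\ref{thm:main} assumes no result from the cited papers.

\begin{thebibliography}{99}

\bibitem[Aliprantis and Border(2006)]{aliprantis2006}
C.~D. Aliprantis and K.~C. Border.
\emph{Infinite Dimensional Analysis: A Hitchhiker's Guide}.
Springer, third edition, 2006.

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Chowdhury and Gopalan(2017)]{chowdhury2017}
S.~R. Chowdhury and A.~Gopalan.
On kernelized multi-armed bandits. In \emph{ICML}, 2017.

\bibitem[Gr\"unwald and Dawid(2004)]{grunwald2004}
P.~D. Gr\"unwald and A.~P. Dawid.
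Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision
theory. \emph{Annals of Statistics}, 32(4):1367--1433, 2004.

\bibitem[Hu and Simchi-Levi(2026)]{hu2026}
H.~Hu and D.~Simchi-Levi.
Tight sequential confidence intervals for online kernel regression.
arXiv:2611.19772, 2026.

\bibitem[Ma and Scarlett(2026)]{ma2026}
C.~Ma and J.~Scarlett.
A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits.
arXiv:2610.11082, 2026.

\bibitem[Srinivas et~al.(2010)]{srinivas2010}
N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger.
Gaussian process optimization in the bandit setting: No regret and experimental
design. In \emph{ICML}, 2010.

\bibitem[Vakili et~al.(2021)]{vakili2021}
S.~Vakili, J.~Scarlett, and T.~Javidi.
Open problem: Tight online confidence intervals for RKHS elements.
In \emph{COLT}, 2021.

\bibitem[Whitehouse et~al.(2023)]{whitehouse2023}
J.~Whitehouse, Z.~S. Wu, and A.~Ramdas.
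On the sublinear regret of GP-UCB. In \emph{NeurIPS}, 2023.

\bibitem[Xu(2026a)]{xu2026bellman}
Y.~Xu. Bellman-sufficient information complexity. arXiv:2606.11171, 2026.

\bibitem[Xu(2026b)]{xu2026pointwise}
Y.~Xu. Pointwise complexity for Gaussian fields: Upper envelopes, algorithmic
lower bounds, and separation. arXiv:2606.07931, 2026.

\bibitem[Xu and Zeevi(2023)]{xuzeevi}
Y.~Xu and A.~Zeevi.
Bayesian design principles for frequentist sequential learning.
arXiv:2310.00806, 2023.

\end{thebibliography}

\end{document}
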